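# Nearly Minimax Optimal Reinforcement Learning with a Linear $Q^*$ and Misspecified Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning (RL) in which the optimal action-value function is linear in $d$ known features, while the transition kernel is linear only up to an error $\zeta$. Existing polynomial regret bounds for this model contain a term proportional to $\zeta K$, where $K$ is the number of episodes. We show that this term can be removed, and we determine how large $\zeta$ may be. For horizon $H$ and $\zeta\le 1/\tilde\Theta(dH^3)$, a polynomial-time algorithm has regret $\tilde O(\mathrm{poly}(d,H)\sqrt K)$. For $\zeta\le1/\tilde\Theta(dH^4)$, its $\sqrt K$ term is the minimax rate $\tilde O(d\sqrt{H^3K})$ of exactly linear MDPs. A lower bound shows that the threshold $1/d$ is sharp. More precisely, for $\zeta=d^{-\alpha}$ in high dimension, the optimal exponent of $K$ is $1/2$ for $\alpha\ge1$, $1/(2\alpha)$ for $1/2\le\alpha\le1$, and $1$ for $\alpha\le1/2$. The algorithm uses nested, rarely updated value estimates to confine the model error to a truncated residual that shrinks during learning.

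## 1 Introduction

The theory of RL with linear features has two well-understood extremes. If the rewards and the transition kernel are linear, the minimax regret is $\tilde\Theta(d\sqrt{H^3K})$, and it is attained efficiently (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023). If only the optimal action-value function $Q^*$ is linear, exponentially many episodes may be necessary (Weisz et al., 2021; Wang et al., 2021). How much structure beyond a linear $Q^*$ is really needed has remained unclear.

A natural measure of that structure is the error $\zeta$ with which the features describe the transitions. The known guarantees (Jin et al., 2020; Zanette et al., 2020; Vial et al., 2022) lose at least $\sqrt d\,\zeta$ in every episode, even when $Q^*$ is represented exactly. To certify an $\varepsilon$-optimal policy, they need a model that is accurate to within $\varepsilon$. For off-policy evaluation, Zanette (2023) showed that realizability can remove such an error floor, and he suggested exploration as a further direction. This leads to the following question.

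> When $Q^*$ is linear, how accurately must the transitions be linear for efficient no-regret learning?

We answer it up to logarithmic factors and powers of $H$. Our contributions are as follows.

- We give an algorithm, Trunc-LSVI, whose regret has no $\zeta K$ term. Let $\Lambda=\tilde\Theta(\sqrt{dH^3})$ and $\gamma\in[1/2,1]$. If $\zeta\le\Lambda^{-1/\gamma}$, the regret is $\tilde O(\mathrm{poly}(d,H)K^\gamma)$. No simulator, suboptimality gap or coverage condition is needed.
- For $\zeta\le 1/(H\Lambda^2)$, the $\sqrt K$ term is $\tilde O(d\sqrt{H^3K})$, which is optimal even for $\zeta=0$. If $Q^*$ is linear only up to an error $\xi$, these bounds increase by $\tilde O(\sqrt{dH^3}\,\xi K)$. The error floor is thus set by $Q^*$ alone.
- We prove a lower bound of the same form, with $\Lambda$ replaced by $\Lambda_0=\tilde\Theta(\sqrt d)$. The two bounds locate phase transitions at $\zeta\approx1/d$ and $\zeta\approx1/\sqrt d$, and they give the regret exponent in between.

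The starting point is the key idea of LSVI-UCB++ (He et al., 2023). That algorithm splits each regression target into $V^*$ and a residual, and it controls the residual through monotone, rarely updated estimates. There the purpose is to save a factor $\sqrt d$ in a covering argument. We use the same structure to remove a bias.

| Algorithm | Condition | Regret |
|---|---|---|
| LSVI-UCB (Jin et al., 2020) | any $\zeta$ | $\sqrt{d^3H^4K}+dH^2\zeta K$ |
| ELEANOR (Zanette et al., 2020), inefficient | any $\zeta$ | $dH^2\sqrt K+\sqrt dH^2\zeta K$ |
| LSVI-UCB++ (He et al., 2023) | $\zeta=0$ | $d\sqrt{H^3K}+d^7H^8$ |
| **Trunc-LSVI** | $\zeta\le\Lambda^{-3}$ | $d\sqrt{H^3K}+d^6H^{14}K^{1/3}$ |
| **Trunc-LSVI** | $\zeta\le\Lambda^{-1/\gamma}$ | $d^5H^{11}K^\gamma$ |
| **Lower bound** | $\zeta\ge\Lambda_0^{-1/\gamma}$, $H>\log_2K$ | $K^\gamma/\sqrt d$ |

*Table 1: Regret with an exactly linear $Q^*$, omitting logarithmic factors. Here $\gamma\in[1/2,1]$, and the last row assumes $\Lambda_0\ge2$.*

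**Notation.** We write $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, $x_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. The projection of $x$ onto $[a,b]$ is $[x]_{[a,b]}$. The letter $C$ denotes an absolute constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. A tilde hides logarithmic factors.

## 2 Related Work

**Linear MDPs.** Decomposing around $V^*$ goes back to Azar et al. (2017). It was brought to linear MDPs by Hu et al. (2022), He et al. (2023) and Agarwal et al. (2023). Recent work gives gap-dependent and variance-dependent refinements (Zhang et al., 2026; Zhao et al., 2026), as well as an efficient algorithm under linear Bellman completeness (Fan, 2026). These results concern exactly linear Bellman backups.

**Misspecification.** Linear extrapolation can amplify an approximation error by $\sqrt d$ (Du et al., 2020; Lattimore et al., 2020). The resulting linear regret term is known to disappear when the error is small relative to the suboptimality gaps, both in bandits (Liu et al., 2023) and in linear MDPs (Zhang et al., 2024). Our conditions involve no gap. Closest in spirit is Zanette (2023), who localizes the inherent Bellman error around the true value function. His results concern the evaluation of a fixed policy from a fixed data distribution.

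**Linear realizability.** A linear $Q^*$ is learnable under various additional assumptions:

- deterministic dynamics (Wen and Van Roy, 2017);
- a gap together with low variance or hypercontractivity (Du et al., 2019; Wang et al., 2021);
- a gap together with the ability to revisit states (Li et al., 2021);
- a linear $V^*$ (Du et al., 2021).

Our model implies none of these.

## 3 Preliminaries

An episodic MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$ and a horizon $H\ge2$. We write $x=(s,a)$. Given $x$ at stage $h$, the environment draws a reward in $[0,1]$ with mean $r_h(x)$ and a next state with law $P_h(\cdot|x)$. Both $r_h$ and $P_h$ are unknown. For a function $f$ on $\mathcal S$, let $P_hf(x)$ and $\mathbb V_hf(x)$ be the mean and variance of $f$ at the next state.

The optimal values satisfy $Q^*_h=r_h+P_hV^*_{h+1}$ and $V^*_h(s)=\max_aQ_h^*(s,a)$, with $V^*_{H+1}=0$. In episode $k$, the initial state $s_1^k$ may depend arbitrarily on the past. The learner follows a policy $\pi_k$ and observes pairs $x_h^k=(s_h^k,a_h^k)$ and rewards $r_h^k$. Its regret is
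$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big).$$

The learner knows a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$, and numbers $B\ge1$, $\zeta\in(0,1]$ and $\xi\in[0,H]$.

**Definition 3.1.** The MDP is *$(\zeta,\xi)$-linear* if the following hold at every stage $h$.

1. There is $\theta_h$ with $\|\theta_h\|_2\le BH$ and $\sup_x|Q_h^*(x)-\phi(x)^\top\theta_h|\le\xi$.
2. For every measurable $f:\mathcal S\to[0,1]$, there is $w$ with $\|w\|_2\le B$ and $\sup_x|P_hf(x)-\phi(x)^\top w|\le\zeta$.

Our main interest is $\xi=0$. Condition 2 holds when the kernel is within $\zeta$ of a linear kernel in total variation norm, as in Jin et al. (2020). It is vacuous for $\zeta=1$, so the definition interpolates between linear MDPs and linear $Q^*$ realizability.

For example, perturb the kernel of a linear MDP by signed measures of norm at most $\zeta$ that leave $P_hV^*_{h+1}$ unchanged. The result is $(\zeta,0)$-linear, although its kernel may have arbitrarily large rank. Note also that the class grows with $\zeta$, so $\zeta$ may always be replaced by a larger number.

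## 4 The Proposed Algorithm

Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C_1\ge1$. Set
$$\iota=\log\frac{2dHKB}{\delta},\quad \lambda=\frac1{B^2H^2},\quad D=2d\iota,\quad \beta=C_1\iota\sqrt{dH},\quad n_0=\Big\lceil\frac{C_1d^3H^3\iota^6}{\zeta^2}\Big\rceil .$$
We assume $K\ge n_0$, since otherwise our bound holds for every algorithm. Define the grids
$$\mathcal N=\{2^in_0:i\ge0\}\cap[1,K],\qquad \mathcal T=\{2^{-i}H:0\le i\le\lceil\log_2(HK)\rceil\}.$$
Each has $O(\iota)$ elements. At every stage, the algorithm maintains one regression for each $j=(n,\tau)\in\mathcal N\times\mathcal T$. The number $n$ is a target sample size and $\tau$ is a truncation level.

> **Algorithm 1 (Trunc-LSVI).** Start from $Q_{0,h}\equiv H$ and $\check Q_{0,h}\equiv0$. Throughout, $V_{k,h}=\max_aQ_{k,h}(\cdot,a)$, $\check V_{k,h}=\max_a\check Q_{k,h}(\cdot,a)$ and $W_{k,h}=(V_{k,h}-\check V_{k,h})_+$. All three are zero at stage $H+1$. For $k=1,\dots,K$:
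>
> 1. Call episode $k$ a *switch* if $k=1$, or if $\det\Sigma^j_{k,h}>2\det\Sigma^j_{\kappa(k-1),h}$ for some $h$ and $j$. Here $\kappa(k)$ is the last switch not after $k$.
> 2. If $k$ is not a switch, keep the previous value functions. Otherwise, for $h=H,\dots,1$, set
> $$Q_{k,h}=\min\Big\{Q_{k-1,h},\ \min_j\big[\phi^\top w^j_{k,h}(V_{k,h+1})+b^j_{k,h}\big]_{[0,H]}\Big\},$$
> $$\check Q_{k,h}=\max\Big\{\check Q_{k-1,h},\ \max_j\big[\phi^\top w^j_{k,h}(\check V_{k,h+1})-b^j_{k,h}\big]_{[0,H]}\Big\}.$$
> 3. For $h=1,\dots,H$, take $a_h^k\in\arg\max_aQ_{k,h}(s_h^k,a)$. Compute $\sigma_{k,h}$ by (4) and the weights $\omega^j_{k,h}$ by (2). Then observe $r_h^k$ and $s_{h+1}^k$.

We now define the remaining quantities. When $h$ and $j$ are fixed, we drop them and write $x_k=x_h^k$, $\phi_k=\phi(x_k)$ and $s_k'=s_{h+1}^k$.

### 4.1 Weighted Ridge Regression

Fix $h$ and $j=(n,\tau)$. The covariance matrix and the estimator are
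$$\Sigma_k=\lambda I+\sum_{i<k}\omega_i\phi_i\phi_i^\top,\qquad w_k(V)=\Sigma_k^{-1}\sum_{i<k}\omega_i\phi_i\big(r_h^i+V(s_i')\big).$$
Let $N_k=|\{i<k:\omega_i>0\}|$. For each episode, we record how far the uncertainty at the next state exceeds $\tau$:
$$z_i=\big(W_{i,h+1}(s_i')-\tau\big)_+,\qquad Z_k=\sum_{i<k}z_i .$$
The bonus combines the usual elliptical width with a *tail width*:
$$u_k(x)=\|\phi(x)\|_{\Sigma_k^{-1}},\qquad \chi_k(x)=\Big(Z_k\sum_{i<k}z_i\big(\omega_i\phi(x)^\top\Sigma_k^{-1}\phi_i\big)^2\Big)^{1/2}.$$
With $\nu=\xi+\zeta\tau$, it is
$$b_k(x)=\nu+\big(\beta+\nu\sqrt{N_k}+\nu\sqrt n\big)u_k(x)+\chi_k(x).\tag{1}$$

A sample enters the regression only if one of its two widths is large. Let $\rho=\sqrt{D/n}$, $\bar u_k=u_{\kappa(k)}(x_k)$ and $\bar\chi_k=\chi_{\kappa(k)}(x_k)$. Then
$$\omega_k=\begin{cases}\rho/(\sigma_k\bar u_k)&\text{if }\bar u_k>\rho\sigma_k\quad\text{(type I)},\\ \sigma_k^{-2}&\text{if }\bar u_k\le\rho\sigma_k\text{ and }\bar\chi_k>\sigma_k\zeta\tau\sqrt D\quad\text{(type II)},\\ 0&\text{otherwise}\quad\text{(rejected)}.\end{cases}\tag{2}$$
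The estimator below has $\sigma_k^2\in[1,H]$, and $n_0\ge H^2D$. Therefore
$$\omega_k\le\sigma_k^{-2}\le1,\qquad \omega_k\bar u_k\le\rho\le1/H.\tag{3}$$

### 4.2 Variance Estimator

A coarse estimate of the variance suffices, so we use an unweighted regression on all the data. Let
$$\Gamma_k=\lambda I+\sum_{i<k}\phi_i\phi_i^\top,\qquad \hat P_kf=\phi_k^\top\Gamma_k^{-1}\sum_{i<k}\phi_if(s_i'),\qquad e_k=\zeta+2\zeta\sqrt K\|\phi_k\|_{\Gamma_k^{-1}}.$$
Put $U_k=[\hat P_kV_{k,h+1}^2+H^2e_k]_{[0,H^2]}$ and $L_k=[\hat P_k\check V_{k,h+1}-He_k]_{[0,H]}$, and define
$$\sigma_k^2=\big[2+2(U_k-L_k^2)/H\big]_{[1,H]}.\tag{4}$$
We will show that $H\sigma_k^2$ bounds the conditional variance of $r_h^k+V^*_{h+1}(s_k')$. Both $\sigma_k$ and $\omega_k$ are determined before $(r_h^k,s'_k)$ is drawn.

## 5 Main Results

Let $M$ be the largest integer in $\{0,\dots,H-1\}$ with $\zeta^MK\ge1$.

**Theorem 5.1.** There is an absolute constant $C_2\ge2$ such that the following holds with $\Lambda=C_2\sqrt{dH^3\iota^3}$. In every $(\zeta,\xi)$-linear MDP, with probability at least $1-\delta$, Trunc-LSVI satisfies
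$$\mathrm{Regret}(K)\lesssim \iota^2d\sqrt{H^3K}+\iota^2dH^2\sqrt K\sum_{l=1}^M(\Lambda\sqrt\zeta)^l+H^2n_0\Lambda^M+\Lambda\xi K\sum_{l=0}^M(\Lambda\zeta)^l .$$
The policy changes $O(dH\iota^3)$ times.

**Corollary 5.2.** Each of the following holds with probability at least $1-\delta$.

(a) Let $\gamma\in[1/2,1]$ and $\zeta\le\Lambda^{-1/\gamma}$. Run with input $\Lambda^{-1/\gamma}$ in place of $\zeta$, the algorithm has regret
$$\tilde O\big(d^5H^{11}K^\gamma+\sqrt{dH^3}\,\xi K\big).$$

(b) If $\zeta\le1/(H\Lambda^2)$, then $\gamma=\log\Lambda/\log(1/\zeta)$ is less than $1/2$, and the regret is
$$\tilde O\big(d\sqrt{H^3K}+d^3H^5\zeta^{-2}K^\gamma+\sqrt{dH^3}\,\xi K\big).$$

**Remark 5.3.** Linear MDPs belong to our class, so the first term in (b) matches the lower bound of Zhou et al. (2021). A very small $\zeta$ can be rounded up to keep $\zeta^{-2}$ polynomial. Rounding to $\Lambda^{-3}$ gives the fourth row of Table 1. The conditions on $\zeta$ depend on $K$ only through $\log K$.

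The geometric growth in Theorem 5.1 is unavoidable.

**Theorem 5.4.** Suppose that $\Lambda_0=\frac16\sqrt{(d-1)/\log(8HK)}$ is at least $2$. For every algorithm, there is a $(\zeta,0)$-linear MDP with $B=2$, a fixed initial state and $8HK$ actions in which
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac1{48}\min\Big\{K,\ \sqrt K\max_{0\le l\le M}(\Lambda_0\sqrt\zeta)^l\Big\}.$$
This holds even if the transition kernel is known. In particular, if $\gamma\in[1/2,1]$, $\zeta\ge\Lambda_0^{-1/\gamma}$ and $H>\log_2K$, then the worst-case expected regret is at least $K^\gamma/(48\Lambda_0)$.

**Corollary 5.5.** Fix $\alpha>0$. Let $d\to\infty$ with $\log K/\log d\to\infty$ and $\log_2K<H\le d^{o(1)}$. The minimax expected regret over $(d^{-\alpha},0)$-linear MDPs with $B=2$ is $K^{\psi(\alpha)+o(1)}$, where
$$\psi(\alpha)=\begin{cases}1&\alpha\le1/2,\\ 1/(2\alpha)&1/2\le\alpha\le1,\\ 1/2&\alpha\ge1.\end{cases}$$

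**Computational Complexity.** The function $\chi_k^2$ is a quadratic form in $\phi(x)$. Each value function therefore consists of $\tilde O(dH)$ pieces with $O(d^2)$ parameters each, and it can be evaluated in time $\tilde O(d^3H|\mathcal A|)$. A switch evaluates these functions at no more than $HK$ stored states. Between switches, all sums are updated incrementally. The total is $\tilde O(d^4H^3|\mathcal A|K)$ arithmetic operations, the same order as for LSVI-UCB++.

## 6 Overview of Key Techniques

### 6.1 Decompose the Target into $V^*$, a Truncated Residual and a Tail

With $\Delta=V_{k,h+1}-V^*_{h+1}$, write the regression target as
$$r+V_{k,h+1}=(r+V^*_{h+1})+(\Delta\wedge\tau)+(\Delta-\tau)_+ .$$
The first part has conditional mean $Q^*_h$, so the transition error does not affect it. The second part has range $\tau$, so its backup is linear up to $\zeta\tau$ instead of $\zeta H$. Truncation is needed because $\|\Delta\|_\infty$ need not decrease in online RL, where some states are rarely reached.

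### 6.2 Monotonicity and Rare Switching

As in He et al. (2023), the intervals $[\check V_{k,h},V_{k,h}]$ are nested. Hence the number $z_i$ recorded in episode $i$ bounds the tail $(\Delta-\tau)_+(s_i')$ in every later regression. Rare switching keeps the covering entropy of these nested functions polynomial.

We cannot discard the samples with $z_i>0$, because selecting on the next state would bias the first part. Instead, we treat $z_i$ as a corruption of known size and dilute it with type II samples. A telescoping argument shows that few such samples are needed.

### 6.3 A Recurrence over the Worst Episodes

Let $G(m)$ be the total bonus of the $m$ worst episodes at each stage. With a suitable $\tau$, the model error on $m$ episodes is charged to the next-stage uncertainty on only $\zeta m$ episodes, at an extrapolation cost of $\Lambda$. For $\xi=0$, this gives
$$G(m)\le\tilde O(dH^2\sqrt m+H^2n_0)+\Lambda\,G(\zeta m).$$
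The solution grows like $\sqrt m$ when $\Lambda\sqrt\zeta<1$, and like $m^{\log\Lambda/\log(1/\zeta)}$ when $\Lambda\sqrt\zeta>1$.

## 7 Conclusions and Future Work

When $Q^*$ is linear, $\sqrt K$ regret requires the transitions to be linear only to an accuracy of about $1/d$, and sublinear regret persists up to about $1/\sqrt d$. Both thresholds are sharp in $d$, up to logarithms. We have not determined their dependence on $H$, and our lower-order terms are large. Two further questions are how to adapt to unknown $\zeta$ and $\xi$, and whether the thresholds change when there are few actions.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Agarwal, Jin, Zhang (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT.
- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. JMLR.
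- Azar, Osband, Munos (2017). Minimax regret bounds for reinforcement learning. ICML.
- Du, Luo, Wang, Zhang (2019). Provably efficient Q-learning with function approximation via distribution shift error checking oracle. NeurIPS.
- Du, Kakade, Wang, Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? ICLR.
- Du, Kakade, Lee, Lovett, Mahajan, Sun, Wang (2021). Bilinear classes: A structural framework for provable generalization in RL. ICML.
- Fan (2026). Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768.
- He, Zhou, Gu (2021). Uniform-PAC bounds for reinforcement learning with linear function approximation. NeurIPS.
- He, Zhou, Zhang, Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS.
- He, Zhao, Zhou, Gu (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML.
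- Hu, Chen, Huang (2022). Nearly minimax optimal reinforcement learning with linear function approximation. arXiv:2206.11489.
- Jin, Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.
- Lattimore, Szepesvári, Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. ICML.
- Li, Chen, Chi, Gu, Wei (2021). Sample-efficient reinforcement learning is feasible for linearly realizable MDPs with limited revisiting. arXiv:2105.08024.
- Liu, Yin, Wang (2023). No-regret linear bandits beyond realizability. UAI.
- Vial, Parulekar, Shakkottai, Srikant (2022). Improved algorithms for misspecified linear Markov decision processes. AISTATS.
- Wang, Wang, Kakade (2021). An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690.
- Weisz, Amortila, Szepesvári (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT.
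- Wen, Van Roy (2017). Efficient reinforcement learning in deterministic systems with value function generalization. Mathematics of Operations Research.
- Zanette (2023). When is realizability sufficient for off-policy reinforcement learning? ICML.
- Zanette, Lazaric, Kochenderfer, Brunskill (2020). Learning near optimal policies with low inherent Bellman error. ICML.
- Zhang, Fan, He, Gu (2024). Achieving constant regret in linear Markov decision processes. NeurIPS.
- Zhang, Zheng, Xue (2026). Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297.
- Zhao, Di, He, Zhao, Ji, Gu (2026). Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596.
- Zhou, Gu (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. NeurIPS.
- Zhou, Gu, Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT.

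## Appendix A. Comparison with He et al. (2023) and Wang et al. (2021)

From He et al. (2023) we take the nested optimistic and pessimistic values, the use of rare switching to limit their complexity, and weights based on the variance of $V^*$. The determinant rule is due to Abbasi-Yadkori et al. (2011). Regressions at several accuracy levels appear in Auer (2002), He et al. (2021) and Vial et al. (2022). Our type I weights adapt the corruption-robust weights of He et al. (2022). To our knowledge, the truncated residual with its tail width, the type II rule and the recurrence of Section 6.3 are new.

The lower bound modifies the leaking complete graph of Wang et al. (2021), which builds on Weisz et al. (2021). In their construction, the survival probability is tied to the inner products of the features. We separate these two quantities, let the value scale vary with the stage, and make the kernel independent of the hidden action. These changes produce the intermediate exponents.

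## Appendix B. Proof Sketch

This appendix states the lemmas behind Theorem 5.1. They are proved in Appendix D.

### B.1 High-Probability Events

Let $\eta_k=r_h^k+V_{h+1}^*(s_k')-Q_h^*(x_k)$, and let $v_k$ be its variance given the history up to $x_k$. Let $\mathcal V$ be the function class of Lemma F.1, and set
$$\mathcal F_h=\Big\{\frac VH,\ \frac{V^2}{H^2},\ \frac{|V-V^*_{h+1}|\wedge\tau}{\tau}\ :\ V\in\mathcal V,\ \tau\in\mathcal T\Big\}.$$
Define
$$g_{k,h}(x)=H\wedge4\min_jb^j_{\kappa(k),h}(x),\qquad y_{k,h}=W_{k,h}(s_h^k),\qquad \bar y_{k,h}=P_hW_{k,h+1}(x_h^k).$$
Write $\mathbb E_k$ for expectation given the history up to $s_1^k$. Let $\mathcal E$ be the event that all of the following hold.

**(E1)** For all $k,h,j$,
$$1+\Big\|\sum_{i<k}\omega_i\phi_i\eta_i\mathbf 1\{v_i\le H\sigma_i^2\}\Big\|_{\Sigma_k^{-1}}\le\beta .$$

**(E2)** For all $k,h,j$ and $f\in\mathcal F_h$,
$$1+\Big\|\sum_{i<k}\omega_i\phi_i\big(f(s_i')-P_hf(x_i)\big)\Big\|_{\Sigma_k^{-1}}\le\zeta\sqrt{n_0}.$$
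The same holds with unit weights and $\Gamma_k$ in place of $\Sigma_k$.

**(E3)** For all $h$ and $t\in\{0,1/K,2/K,\dots,H\}$,
$$\sum_kP_h\big[(W_{k,h+1}-t)_+\big](x_h^k)\le(1+1/H)\sum_k(y_{k,h+1}-t)_++CH^2\iota .$$

**(E4)** $\sum_{k,h}\mathbb V_hV_{h+1}^*(x_h^k)\le4H^2K+CH^3\iota$.

**(E5)** $\sum_k\mathbb E_k\sum_hg_{k,h}(x_h^k)\le2\sum_{k,h}g_{k,h}(x_h^k)+CH^2\iota$.

**Lemma B.1.** $\Pr(\mathcal E)\ge1-\delta$.

**Lemma B.2.** On $\mathcal E$, the following hold for all $k$ and $h$.

(a) $\check Q_{k,h}\le Q_h^*\le Q_{k,h}$.

(b) $Q_{k,h}\le r_h+P_hV_{k,h+1}+g_{k,h}$ and $Q_{k,h}-\check Q_{k,h}\le P_hW_{k,h+1}+g_{k,h}$.

(c) $v_{k,h}\le H\sigma_{k,h}^2$, and
$$\sigma_{k,h}^2\le2+\tfrac2H\mathbb V_hV_{h+1}^*(x_h^k)+4\bar y_{k,h}+12H(1\wedge e_{k,h}).$$

### B.2 Regret Decomposition

For $\mathbf y\in[0,H]^K$ and real $m>0$, define
$$\|\mathbf y\|_{(m)}=\max\Big\{\sum_kc_ky_k:\ c\in[0,1]^K,\ \sum_kc_k\le m\Big\}=\min_{t\in[0,H]}\Big\{mt+\sum_k(y_k-t)_+\Big\}.\tag{5}$$
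The two expressions agree by linear programming duality. For an integer $m\le K$, this is the sum of the $m$ largest entries. It is subadditive in $\mathbf y$, nondecreasing in $\mathbf y$ and $m$, and at most $Hm$. For $m\ge1$, we also have $\|\mathbf y\|_{(\lceil m\rceil)}\le2\|\mathbf y\|_{(m)}$.

Let $\mathbf g_h$, $\mathbf y_h$, $\bar{\mathbf y}_h$ and $\boldsymbol\sigma^2_h$ be the vectors with entries $g_{k,h}(x_h^k)$, $y_{k,h}$, $\bar y_{k,h}$ and $\sigma_{k,h}^2$. Put
$$G_h(m)=\sum_{h'=h}^H\|\mathbf g_{h'}\|_{(m)},\qquad G_{H+1}=0 .$$
The next two lemmas are deterministic.

**Lemma B.3.** Fix $h$ and $j=(n,\tau)$. If $Z_{K+1}\le\zeta n\tau$, then $N_{K+1}\le6n$.

**Lemma B.4.** For every $h$ and $m\in[n_0,K]$,
$$\|\mathbf g_h\|_{(m)}\lesssim Hn_0+d\iota^2\sqrt{H\|\boldsymbol\sigma_h^2\|_{(m)}}+\sqrt{dH\iota}\,\big(\xi m+\iota\|\mathbf y_{h+1}\|_{(\zeta m)}\big).$$

**Lemma B.5.** On $\mathcal E$, for every $h$ and $m\in(0,K]$, both $\|\mathbf y_h\|_{(m)}$ and $\|\bar{\mathbf y}_h\|_{(m)}$ are at most $C(G_h(m)+H^3\iota)$.

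## Appendix C. Detailed Proof of Theorem 5.1

If $K<n_0$, the regret is at most $Hn_0$. Assume $K\ge n_0$, which implies $M\ge1$. Work on $\mathcal E$ and write $G=G_1(K)$.

**Reduction to $G$.** By Lemma B.2(a) and the first inequality of Lemma B.2(b), unrolled along the greedy policy,
$$V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\le V_{k,1}(s_1^k)-V_1^{\pi_k}(s_1^k)\le\mathbb E_k\sum_hg_{k,h}(x_h^k).$$
Hence (E5) gives $\mathrm{Regret}(K)\le2G+CH^2\iota$.

**The recurrence.** Sum Lemma B.4 over the stages $h'\ge h$, using Cauchy–Schwarz for the variance terms. Bound $\|\mathbf y_{h'+1}\|_{(\zeta m)}$ by Lemma B.5, noting that $\mathbf y_{H+1}=0$ and $G_{h'+1}\le G_{h+1}$. The additive term of Lemma B.5 contributes $O(\sqrt d\,H^{9/2}\iota^{5/2})=O(H^2n_0)$. For $C_2$ large enough and $m\in[n_0,K]$, we obtain
$$G_h(m)\le CH^2n_0+CdH\iota^2\Big(\sum_{h'=1}^H\|\boldsymbol\sigma^2_{h'}\|_{(m)}\Big)^{1/2}+\Lambda\xi m+\Lambda G_{h+1}(\zeta m).\tag{6}$$
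For $m<n_0$, we have $G_h(m)\le H^2n_0$.

Apply (6) to $G_{l+1}(\zeta^lK)$ for $l=0,1,\dots$ in turn. The recursion ends when $l=H-1$ or $\zeta^lK<n_0$. This happens by step $l=M$, because $M<H-1$ implies $\zeta^MK<1/\zeta\le n_0$. For $l\ge1$, use $\|\boldsymbol\sigma_{h'}^2\|_{(m)}\le Hm$. Since $\Lambda\ge2$, this yields
$$G\lesssim dH\iota^2\Big(\sum_{k,h}\sigma_{k,h}^2\Big)^{1/2}+dH^2\iota^2\sum_{l=1}^M\Lambda^l\sqrt{\zeta^lK}+H^2n_0\Lambda^M+\Lambda\xi K\sum_{l=0}^M(\Lambda\zeta)^l.\tag{7}$$

**The total variance.** Since $\zeta\sqrt K\ge1$, Cauchy–Schwarz and Lemma G.3(b) give, at each stage,
$$\sum_k(1\wedge e_k)\le\zeta K+2\zeta\sqrt K\sum_k\big(1\wedge\|\phi_k\|_{\Gamma_k^{-1}}\big)\lesssim\zeta K\sqrt D.$$
Combine this with Lemma B.2(c), (E4), Lemma B.5 and $K\ge H^3\iota$ to get
$$\sum_{k,h}\sigma_{k,h}^2\lesssim HK+HG+H^2\zeta K\sqrt D .$$
The first term of (7) is therefore at most a constant times
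$$\iota^2d\sqrt{H^3K}+\iota^2d\sqrt{H^3G}+\iota^2dH^2D^{1/4}\sqrt{\zeta K}.$$
The last summand is dominated by the $l=1$ term of the first sum over $l$ in (7). The middle summand, with its constant, is at most $G/2+Cd^2H^3\iota^4\le G/2+Cn_0$. Rearranging proves the regret bound. The number of policy changes is bounded in Lemma F.1. ∎

**Proof of Corollary 5.2.** In both parts, the input $\zeta$ satisfies $\Lambda=\zeta^{-\gamma}$ and $\zeta\le1/2$. For $l\le M$ we have $\zeta^{-l}\le K$. Hence $M\le\log_2K$ and $\Lambda^M\le K^\gamma$. Since $\Lambda\zeta\le1$, the term involving $\xi$ is $\tilde O(\Lambda\xi K)$.

For (a), we have $(\Lambda\sqrt\zeta)^l\sqrt K=\zeta^{-l(\gamma-1/2)}\sqrt K\le K^\gamma$ and $\zeta^{-2}\le\Lambda^4$. For (b), we have $\Lambda\sqrt\zeta\le H^{-1/2}$, so $\sum_{l\ge1}(\Lambda\sqrt\zeta)^l\lesssim H^{-1/2}$. Substituting into Theorem 5.1 gives both claims. ∎

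## Appendix D. Proof of Lemmas in Appendix B

### D.1 Proof of Lemma B.1

We allot failure probability $\delta/5$ to each statement. For (E1)–(E3), fix $h$ and use the filtration whose $k$-th member is the history up to and including $x_h^k$.

*(E1).* Apply Lemma G.2 to the vectors $\sqrt{\omega_i}\phi_i$ and the noise $\sqrt{\omega_i}\eta_i\mathbf 1\{v_i\le H\sigma_i^2\}$. The indicator is predictable, so the noise is centered. It is bounded by $H$, and by (3) its conditional variance is at most $H$. Since $\Sigma_i\succeq\Sigma_{\kappa(i)}$, (3) also gives
$$|\sqrt{\omega_i}\eta_i|\cdot\|\sqrt{\omega_i}\phi_i\|_{\Sigma_i^{-1}}\le H\omega_i\bar u_i\le1 .$$
After a union bound over $(h,j)$, the left side of (E1) is $O(\iota\sqrt{dH})$. This is at most $\beta$ for large $C_1$.

*(E2).* Every $\tau\in\mathcal T$ is at least $1/(2K)$. By Lemma F.1, the class $\mathcal F_h$ therefore has a sup-norm $1/K$-net of log-cardinality $O(d^3H\iota^6)$. Apply Lemma G.3(a) to each net element, each $(h,j)$, and the unweighted regression. By (9), replacing $f$ with its nearest net element changes the norm by at most $2$. So the left side of (E2) is $O(\sqrt{d^3H\iota^6})$, which is at most $\zeta\sqrt{n_0}$ for large $C_1$.

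*(E3) and (E5).* Apply Lemma G.4(a) with $(R,\epsilon)=(H,1/H)$ and $(H^2,1)$, respectively. For (E3), take a union bound over $h$ and $t$.

*(E4).* We have $0\le P_hV^*_{h+1}(x_h^k)\le V_h^*(s_h^k)\le H$. Shifting the index in the sum of second moments gives
$$\begin{aligned}\mathbb E_k\sum_h\mathbb V_hV_{h+1}^*(x_h^k)&\le\mathbb E_k\sum_h\big[V_h^*(s_h^k)^2-(P_hV^*_{h+1}(x_h^k))^2\big]\\&\le2H\,\mathbb E_k\sum_h\big[V_h^*(s_h^k)-P_hV^*_{h+1}(x_h^k)\big]=2HV_1^*(s_1^k)\le2H^2 .\end{aligned}$$
Now apply Lemma G.4(b) with $R=H^3$. ∎

### D.2 Proof of Lemma B.2

We use induction on $k$ and, within an episode, backward induction on $h$.

*Parts (a) and (b).* If $k$ is not a switch, every function involved is the same as in episode $\kappa(k)$. So let $k$ be a switch and fix $j=(n,\tau)$. Let $V$ be $V_{k,h+1}$ or $\check V_{k,h+1}$, and put $\Delta=|V-V_{h+1}^*|$. By the induction hypothesis, $V=V^*_{h+1}\pm\Delta$, with the plus sign for $V_{k,h+1}$ and the minus sign for $\check V_{k,h+1}$. Nestedness gives $\Delta\le W_{k,h+1}\le W_{i,h+1}$ for all $i<k$.

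Fix $x$ and write $\alpha_i=\omega_i\phi(x)^\top\Sigma_k^{-1}\phi_i$ for $i<k$. We bound the three parts of the target separately.

By part (c) for earlier episodes, every indicator in (E1) equals one. Lemma G.1, (E1) and condition 1 of Definition 3.1 give
$$\Big|\sum_i\alpha_i\big(r_h^i+V^*_{h+1}(s_i')\big)-Q_h^*(x)\Big|\le\xi+\big(\beta+\xi\sqrt{N_k}\big)u_k(x).$$
Next, $(\Delta\wedge\tau)/\tau\in\mathcal F_h$. Lemma G.1, (E2) and condition 2 give
$$\Big|\sum_i\alpha_i(\Delta\wedge\tau)(s_i')-P_h(\Delta\wedge\tau)(x)\Big|\le\zeta\tau+\zeta\tau\big(\sqrt{n_0}+\sqrt{N_k}\big)u_k(x).$$
Finally, $(\Delta-\tau)_+(s_i')\le z_i$, so Cauchy–Schwarz gives
$$\Big|\sum_i\alpha_i(\Delta-\tau)_+(s_i')\Big|\le\sum_i|\alpha_i|z_i\le\chi_k(x).$$
Adding the three bounds and using $n_0\le n$,
$$\big|\phi^\top w_k(V)-\big(Q_h^*\pm P_h(\Delta\wedge\tau)\big)\big|\le b_k .$$
Since $0\le\Delta\wedge\tau\le\Delta$, it follows that
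$$Q_h^*\le\phi^\top w_k(V_{k,h+1})+b_k\le Q_h^*+P_h(V_{k,h+1}-V^*_{h+1})+2b_k,$$
$$Q_h^*\ge\phi^\top w_k(\check V_{k,h+1})-b_k\ge Q_h^*-P_h(V^*_{h+1}-\check V_{k,h+1})-2b_k .$$
Projection onto $[0,H]$ preserves all four inequalities, because $Q_h^*\in[0,H]$. The left inequalities, together with (a) for episode $k-1$, prove (a). The right inequalities hold for every $j$. Together with $Q_h^*=r_h+P_hV^*_{h+1}$, $Q_{k,h}\le H$ and $\check Q_{k,h}\ge0$, they prove (b).

*Part (c).* Abbreviate $V=V_{k,h+1}$, $\check V=\check V_{k,h+1}$ and $V^*=V^*_{h+1}$, and evaluate all backups at $x_k$. Lemma G.1 and (E2) give $|\hat P_kf-P_hf|\le e_k$ for $f=V^2/H^2$ and $f=\check V/H$. Hence
$$0\le U_k-P_hV^2\le2H^2(1\wedge e_k),\qquad 0\le P_h\check V-L_k\le2H(1\wedge e_k).$$
Using $0\le\check V\le V^*\le V\le H$, we obtain
$$\mathbb V_hV^*\le U_k-L_k^2\le\mathbb V_hV^*+2H\bar y_{k,h}+6H^2(1\wedge e_k).$$
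Moreover, $v_k\le\min\{H^2,\,2+2\mathbb V_hV^*\}$. Both claims now follow from (4). ∎

### D.3 Proof of Lemma B.3

For $k\le K$, the switching rule gives $\det\Sigma_k\le2\det\Sigma_{\kappa(k)}$. Every eigenvalue of $\Sigma_{\kappa(k)}^{-1}\Sigma_k$ is at least one, so
$$\Sigma_{\kappa(k)}\preceq\Sigma_k\preceq2\Sigma_{\kappa(k)}.\tag{8}$$

*Type I samples.* By (2) and (8), such a sample has $\omega_k\|\phi_k\|^2_{\Sigma_k^{-1}}\ge\omega_k\bar u_k^2/2>\rho^2/2$. It therefore increases $\log\det\Sigma$ by at least $\log(1+\rho^2/2)\ge\rho^2/3$. The total increase is at most $d\log(1+K/\lambda)\le D$. So there are at most $3D/\rho^2=3n$ samples of type I.

*Type II samples.* Let $J$ be their set. Let $\kappa_1<\dots<\kappa_p$ be the switches, and put $\kappa_{p+1}=K+1$. Define
$$S_l=\Sigma_{\kappa_l},\qquad E_l=\sum_{k\in J:\ \kappa(k)=\kappa_l}\omega_k\phi_k\phi_k^\top .$$
By (8), the terms of $E_l$ with $k<\kappa_{l+1}-1$ sum to at most $S_l$. The term with $k=\kappa_{l+1}-1$, if present, is also at most $S_l$, because $\omega_k\bar u_k^2\le\rho^2\le1$. Thus $X=S_l^{-1/2}E_lS_l^{-1/2}$ satisfies $0\preceq X\preceq2I$, which implies $X\preceq3(I-(I+X)^{-1})$. Since $S_{l+1}\succeq S_l+E_l$,
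$$S_l^{-1}E_lS_l^{-1}\preceq3\big(S_l^{-1}-S_{l+1}^{-1}\big).$$

Each $k\in J$ has $\omega_k\bar\chi_k^2>\zeta^2\tau^2D$. Write $Z=Z_{K+1}$. Expanding $\bar\chi_k^2$ and exchanging the sums,
$$|J|\,\zeta^2\tau^2D\le Z\sum_iz_i\omega_i^2\sum_{l\le p:\ \kappa_l>i}\phi_i^\top S_l^{-1}E_lS_l^{-1}\phi_i\le3Z\sum_iz_i\omega_i^2\bar u_i^2\le3\rho^2Z^2 .$$
The second inequality telescopes and uses $S_l\succeq\Sigma_{\kappa(i)}$ for $\kappa_l>i$. The third uses (3). Substituting $Z\le\zeta n\tau$ and $\rho^2=D/n$ gives $|J|\le3n$. ∎

### D.4 Proof of Lemma B.4

*Choice of truncation levels.* For $n\in\mathcal N$ with $n\le m$, let $Y_n=\|\mathbf y_{h+1}\|_{(\zeta n)}$. Let $\tau_n$ be the smallest element of $\mathcal T$ that is at least $Y_n/(\zeta n)$. It exists because this ratio is at most $H$. Since $\min\mathcal T\le1/K$,
$$\zeta n\tau_n\le2Y_n+1\le2\|\mathbf y_{h+1}\|_{(\zeta m)}+1 .$$
Let $t$ attain the minimum in (5) for $Y_n$. Then $t\le Y_n/(\zeta n)\le\tau_n$, and so
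$$\sum_k(y_{k,h+1}-\tau_n)_+\le\sum_k(y_{k,h+1}-t)_+\le Y_n\le\zeta n\tau_n .$$
By Lemma B.3, the regression $j_n=(n,\tau_n)$ accepts at most $6n$ samples. If it rejects episode $k$, then (1) and (2) give
$$b^{j_n}_{\kappa(k)}(x_k)\le\beta\sigma_k\sqrt{D/n}+6\sqrt{HD}\,(\xi+\zeta\tau_n).$$

*Summation.* Let $I$ index the $\lceil m\rceil$ largest entries of $\mathbf g_h$. At most $6n_0$ episodes are accepted by every $j_n$, and they contribute at most $6Hn_0$. Assign every other $k\in I$ to the set $I_n$, where $n\le m$ is the largest level at which $j_n$ rejects $k$.

If $2n\le m$, every member of $I_n$ is accepted by $j_{2n}$, so $|I_n|\le12n$. Otherwise $|I_n|\le\lceil m\rceil\le2n$. By Cauchy–Schwarz,
$$\sum_{k\in I}g_{k,h}(x_k)\le6Hn_0+4\beta\Big(12|\mathcal N|D\sum_{k\in I}\sigma_k^2\Big)^{1/2}+24\sqrt{HD}\Big(\xi|I|+12\sum_{n\le m}\zeta n\tau_n\Big),$$
where the last sum runs over $n\in\mathcal N$. The left side is at least $\|\mathbf g_h\|_{(m)}$. The lemma follows from $|\mathcal N|\lesssim\iota$, $|I|\le2m$, $\sum_{k\in I}\sigma_k^2\le2\|\boldsymbol\sigma_h^2\|_{(m)}$ and the bound on $\zeta n\tau_n$. ∎

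### D.5 Proof of Lemma B.5

Take a minimizer in (5) for $\|\mathbf y_{h+1}\|_{(m)}$ and round it up to a multiple $t$ of $1/K$. This increases $mt$ by at most one. By Jensen's inequality and (E3),
$$\|\bar{\mathbf y}_h\|_{(m)}\le mt+\sum_kP_h\big[(W_{k,h+1}-t)_+\big](x_h^k)\le(1+1/H)\|\mathbf y_{h+1}\|_{(m)}+CH^2\iota .$$
The action $a_h^k$ is greedy for $Q_{k,h}$, so Lemma B.2 gives
$$y_{k,h}\le(Q_{k,h}-\check Q_{k,h})(x_h^k)\le\bar y_{k,h}+g_{k,h}(x_h^k).$$
Therefore
$$\|\mathbf y_h\|_{(m)}\le\|\mathbf g_h\|_{(m)}+(1+1/H)\|\mathbf y_{h+1}\|_{(m)}+CH^2\iota .$$
Unrolling from $\mathbf y_{H+1}=0$ and using $(1+1/H)^H\le e$ proves the bound for $\mathbf y_h$. The first display then gives the bound for $\bar{\mathbf y}_h$. ∎

## Appendix E. Proof of the Lower Bound

**Proof of Theorem 5.4.**

*Construction.* Let $A=8HK$ and $\epsilon=1/(3\Lambda_0)=\sqrt{4\log A/(d-1)}\le1/6$. There are unit vectors $v_1,\dots,v_A\in\mathbb R^{d-1}$ with $|\langle v_a,v_b\rangle|\le\epsilon$ for $a\ne b$. Indeed, for normalized random sign vectors, each pair fails with probability at most $2/A^2$ by Hoeffding's inequality.

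The states are $\{1,\dots,A\}\cup\{\bot\}$, the actions are $\{1,\dots,A\}$, and the initial state is $1$. Define
$$q(s,a)=\frac23+\frac{\langle v_s,v_a\rangle}{3\epsilon}\quad(s\notin\{a,\bot\}),\qquad q(a,a)=\frac23,\qquad q(\bot,a)=0 .$$
Thus $q(s,a)\in[1/3,1]$ for $s\ne\bot$. The features are $\phi(s,a)=(1,\,q(s,a)v_a)/\sqrt2$. From $(s,a)$, the next state is $a$ with probability $\zeta q(s,a)$, and $\bot$ otherwise. For $f$ with values in $[0,1]$, we have $|P_hf-f(\bot)|\le\zeta$. So condition 2 of Definition 3.1 holds with $w=(\sqrt2f(\bot),0)$.

Fix $l\le M$ and set
$$c=\frac14\min\Big\{1,\ \frac{(\Lambda_0\sqrt\zeta)^l}{\sqrt K}\Big\},\qquad c_h=\begin{cases}c\,(3\epsilon/\zeta)^{h-1}&h\le l+1,\\0&h>l+1.\end{cases}$$
We have $c_1\le1/4$ and $c_{l+1}\le\frac14(\zeta^lK)^{-1/2}\le1/4$. The sequence is geometric in between, so every $c_h$ is at most $1/4$.

In instance $i\in\{1,\dots,A\}$, rewards are Bernoulli and independent of the transition. Their mean is $1/2+\mu_h^i(s,a)$, where
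$$\mu^i_h(s,a)=\begin{cases}c_h\,q(s,a)\big(\mathbf 1\{a=i\}-2\epsilon\big)&h\le l,\\ c_h\,q(s,a)\langle v_a,v_i\rangle&h\ge l+1.\end{cases}$$
All means lie in $[1/4,3/4]$.

*Realizability.* We claim that in instance $i$,
$$Q_h^*(s,a)=\frac{H-h+1}2+c_h\,q(s,a)\langle v_a,v_i\rangle .$$
This is immediate for $h\ge l+1$. Let $h\le l$ and suppose that it holds at stage $h+1$. For $s\ne\bot$, we have $q(s,i)\ge1/3$, while $q(s,a)\langle v_a,v_i\rangle\le1/6$ for $a\ne i$. Hence $V_{h+1}^*(s)=(H-h)/2+c_{h+1}q(s,i)$ for all $s$, including $\bot$. Since $\zeta c_{h+1}=3\epsilon c_h$,
$$Q_h^*(s,a)-\frac{H-h+1}2=c_h\,q(s,a)\big(\mathbf 1\{a=i\}-2\epsilon+3\epsilon\,q(a,i)\big).$$
The last factor equals $\langle v_a,v_i\rangle$, both for $a=i$ and for $a\ne i$. This proves the claim, so condition 1 holds with $\xi=0$ and $B=2$. It also shows that any first action other than $i$ loses at least $c/6$.

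*Indistinguishability.* Consider a reference model with the same kernel, with $\mu_h^0=-2\epsilon c_hq$ for $h\le l$ and $\mu^0_h=0$ afterwards. Let $\mathbb P_0$ and $\mathbb P_i$ be the laws of the whole interaction under the reference model and under instance $i$.

Bernoulli laws with means $p,p'\in[1/4,3/4]$ have divergence at most $6(p-p')^2$. Under any policy, $s_h\ne\bot$ has probability at most $\zeta^{h-1}$. The chain rule therefore gives
$$\frac1A\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le6K\Big(\frac1A\sum_{h\le l+1}c_h^2+\zeta^lc_{l+1}^2\epsilon^2\Big)\le\frac3{64}+\frac1{96}\le\frac1{16}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Let $T_i$ count the episodes whose first action is $i$. Then $A^{-1}\sum_i\mathbb E_iT_i\le K/A+K/4\le K/2$. Some instance thus has expected regret at least $cK/12$. Maximizing over $l$ gives the first assertion.

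For the second assertion, it suffices to take $\zeta=\Lambda_0^{-1/\gamma}\le1/2$, because the class grows with $\zeta$. Then $H>\log_2K$ implies $\zeta^{M+1}K<1$, so $\Lambda_0^M\ge K^\gamma/\Lambda_0$. Take $l=M$ and use $\zeta^MK\ge1$. ∎

**Proof of Corollary 5.5.** Take $\delta=1/K$. Both $\Lambda$ and $\Lambda_0$ equal $d^{1/2+o(1)}$, and every fixed polynomial in $d,H,\iota$ is $K^{o(1)}$.

For the upper bound, the trivial bound $HK$ covers $\alpha\le1/2$. If $\alpha>1/2$, every fixed $\gamma\in(\psi(\alpha),1]$ eventually satisfies $d^{-\alpha}\le\Lambda^{-1/\gamma}$, so Corollary 5.2(a) applies.

For the lower bound, the choice $l=0$ in Theorem 5.4 covers $\alpha\ge1$. If $\alpha<1$, every fixed $\gamma\in[1/2,\psi(\alpha))$ eventually satisfies $d^{-\alpha}\ge\Lambda_0^{-1/\gamma}$, so the second assertion of Theorem 5.4 applies. ∎

## Appendix F. Covering Number Arguments

**Lemma F.1.** There are $O(dH\iota^3)$ switches. All functions $V_{k,h}$ and $\check V_{k,h}$ belong to a non-random class $\mathcal V$ of functions $\mathcal S\to[0,H]$. This class has a sup-norm $1/(2K^2)$-net of log-cardinality $O(d^3H\iota^6)$. The implied constants do not depend on $C_1$.

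*Proof.* Each of the $O(H\iota^2)$ quantities $\log\det(\Sigma^j_{k,h}/\lambda)$ is nondecreasing in $k$ and lies in $[0,D]$. Between consecutive switches, one of them increases by more than $\log2$. This proves the first claim.

Consequently, each $Q_{k,h}$ is a minimum, and each $\check Q_{k,h}$ a maximum, of $O(dH\iota^5)$ functions of the form
$$x\mapsto\big[\phi(x)^\top w\pm\big(\nu+\|\phi(x)\|_X+\|\phi(x)\|_Y\big)\big]_{[0,H]},\qquad X,Y\succeq0 .$$
We have $\beta\le n_0\le K$, $\nu\le2H$, $\omega_i\le1$, $z_i\le H$ and $\Sigma_k\succeq\lambda I$. Hence $\|w\|_2$, $\|X\|_F$ and $\|Y\|_F$ are at most $e^{C\iota}$. Let $\mathcal V$ consist of the maxima over actions of all such minima and maxima. It contains the zero function. By repeating pieces, we may assume that their number is fixed.

Minima, maxima and projections are 1-Lipschitz, and $\big|\|\phi\|_X-\|\phi\|_{X'}\big|\le\|X-X'\|_F^{1/2}$. It therefore suffices to cover $O(d^3H\iota^5)$ real parameters, each of size at most $e^{C\iota}$, to precision $e^{-C\iota}$. This gives the stated entropy. ∎

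## Appendix G. Auxiliary Lemmas

**Lemma G.1.** Let $\omega_i\ge0$, $\sum_i\omega_i\le N$ and $\Sigma=\lambda I+\sum_i\omega_i\phi_i\phi_i^\top$, where $\phi_i=\phi(x_i)$. Suppose that $\sup_x|F(x)-\phi(x)^\top w|\le\epsilon$ and $\sqrt\lambda\|w\|_2\le1$. Then for all $x$ and all real $\eta_i$,
$$\Big|\phi(x)^\top\Sigma^{-1}\sum_i\omega_i\phi_i\big(F(x_i)+\eta_i\big)-F(x)\Big|\le\epsilon+\|\phi(x)\|_{\Sigma^{-1}}\Big(\epsilon\sqrt N+1+\Big\|\sum_i\omega_i\phi_i\eta_i\Big\|_{\Sigma^{-1}}\Big).$$

*Proof.* For any vector $u$ and reals $c_i$, Cauchy–Schwarz gives $(u^\top\sum_i\omega_i\phi_ic_i)^2\le\|u\|_\Sigma^2\sum_i\omega_ic_i^2$. Hence
$$\Big\|\sum_i\omega_i\phi_ic_i\Big\|_{\Sigma^{-1}}^2\le\sum_i\omega_ic_i^2.\tag{9}$$
With $c_i=F(x_i)-\phi_i^\top w$, the fitted vector equals $w+\Sigma^{-1}\big(-\lambda w+\sum_i\omega_i\phi_i(c_i+\eta_i)\big)$. The claim follows from (9) and $\|\lambda w\|_{\Sigma^{-1}}\le1$. ∎

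In the next two lemmas, $(\mathcal G_k)$ is a filtration. The vector $\mathbf x_k\in\mathbb R^d$ is $\mathcal G_k$-measurable with $\|\mathbf x_k\|_2\le1$. The scalar $\eta_k$ is $\mathcal G_{k+1}$-measurable with $\mathbb E[\eta_k|\mathcal G_k]=0$. We write $\mathbf Z_k=\lambda I+\sum_{i\le k}\mathbf x_i\mathbf x_i^\top$.

**Lemma G.2** (Zhou and Gu, 2022, Theorem 4.3, with $\epsilon=1$). Suppose that $\mathbb E[\eta_k^2|\mathcal G_k]\le\sigma^2$ and $|\eta_k|\le R$, where $R\ge1$. Let $\ell=\log(32(\log R+1)K^2/\delta)$. With probability at least $1-\delta$, for all $k\le K$,
$$\Big\|\sum_{i\le k}\mathbf x_i\eta_i\Big\|_{\mathbf Z_k^{-1}}\le12\sigma\sqrt{d\,\ell\log(1+K/(d\lambda))}+24\ell\max_{i\le k}|\eta_i|\big(1\wedge\|\mathbf x_i\|_{\mathbf Z_{i-1}^{-1}}\big)+6\ell .$$

**Lemma G.3** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11).

(a) If $|\eta_k|\le1$, then with probability at least $1-\delta$, for all $k\le K$,
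$$\Big\|\sum_{i\le k}\mathbf x_i\eta_i\Big\|^2_{\mathbf Z_k^{-1}}\le d\log(1+K/\lambda)+2\log(1/\delta).$$

(b) $\sum_{k\le K}\big(1\wedge\|\mathbf x_k\|^2_{\mathbf Z_{k-1}^{-1}}\big)\le2d\log(1+K/\lambda)$.

**Lemma G.4.** Let $Y_1,\dots,Y_K\in[0,R]$ be adapted, with conditional means $\mu_k$, and let $\epsilon\in(0,1]$. Each of the following holds with probability at least $1-\delta$.

(a) $\sum_k\mu_k\le(1+\epsilon)\sum_kY_k+(2R/\epsilon)\log(1/\delta)$.

(b) $\sum_kY_k\le2\sum_k\mu_k+R\log(1/\delta)$.

*Proof.* By convexity of the exponential, $\exp\big(\sum_{i\le k}(tY_i-(e^t-1)\mu_i)/R\big)$ is a supermartingale for every real $t$. For (a), apply Markov's inequality with $t=-\epsilon$ and use $1-e^{-\epsilon}\ge\epsilon/(1+\epsilon)$. For (b), take $t=1$. ∎
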